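# On the Price of Monotonicity in Multi-Agent Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns which agent to select would like three properties: 1) no agent gains future selections by performing worse (monotonicity), 2) it competes with the best of $m$ experts that use side information (context), and 3) it tolerates manipulated feedback (corruptions). Algorithms that are monotone in past rewards are known without contexts, and they underlie recent results on repeated contracting. We settle whether they extend to contextual bandits at polynomial rates. They do not: no monotone algorithm has regret $\mathrm{poly}(m)\,T^{1-\Omega(1)}+O(C)$ over $T$ rounds, $C$ of which are corrupted. If some expert is optimal in every uncorrupted round, a monotone variant of $\epsilon$-greedy does attain a polynomial rate, at a cost per corruption that is necessarily polynomial in $m$. For two agents and a realizable class of $m$ reward models, the optimal monotone regret is $\min\{T,\sqrt{mT}\}$ up to a factor $m^{o(1)}\sqrt{\log T}$. For linear models, the dependence on the dimension must be exponential.

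## 1 Introduction

Advertising platforms, labor markets and investors repeatedly choose among competing agents, and learn whom to choose from the outcomes those agents deliver. An agent can usually make her own outcomes worse: an advertiser can hide conversions, and a contractor can withhold effort. It is natural to ask that doing so never helps her. A selection algorithm is *monotone* if raising an agent's reward in one round never lowers her probability of being selected in a later round.

Collina, Gupta and Roth [10] show that with a monotone no-regret algorithm, a principal facing long-lived agents does about as well in equilibrium as with a guaranteed contract for the best one. Esmaeili, Shin and Slivkins [12] use a related property to induce top performance. Neither work lets the benchmark use side information, although the best agent typically depends on the user or the task. Without incentives, Exp4 competes with $m$ experts that map contexts to $K$ agents, with regret $O(\sqrt{KT\log m})$ [5]. This leaves open whether a monotone algorithm can do the same, or can achieve any bound of the form $\mathrm{poly}(K,m)\,T^{1-\Omega(1)}$. To our knowledge, neither a polynomial upper bound nor a separation from unconstrained learning was known.

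We start from the work of Xu, Kumar and Abernethy [21] on contextual pay-per-click auctions. They estimate the clicks that each agent receives under each expert, using only rounds reserved for exploration by a private coin. This one device prevents agents from steering the collection of data, and it makes the damage from corruption linear in $C$. They also observe that following the best expert need not be monotone in the *bids* at an individual context. We apply their device to an incentive problem they do not study, in which agents control their *outcomes*.

On the positive side, we refine their estimates to the regions where two experts disagree, and follow the expert whose worst pairwise comparison is best. The resulting $\epsilon$-greedy mechanism is monotone. If some expert is optimal in all but $C$ rounds, its regret is $\tilde O(m^{2/3}K^{5/3}T^{2/3}+mK^2C)$, without knowledge of $C$. For two agents and $m$ candidate reward models, separating exploration pair by pair gives regret $\tilde O(\sqrt{mT})$.

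We then show that polynomial factors in $m$ are unavoidable. The bound $\sqrt{mT}$ is optimal up to $m^{o(1)}$, and linear models in $d$ dimensions require $e^{\Omega(d)}$ rounds. Our main result, Theorem 9, shows that any monotone algorithm with a polynomial rate must amplify corruption by a factor $m^{\Omega(1)}$. In particular, the question above has a negative answer. All lower bounds hold for two agents, a known context distribution and full feedback, and they allow monotonicity to be violated by an additive $1/4$.

**Other related work:** Contextual $\epsilon$-greedy goes back to [17], exploration separation to [7, 11], and the study of budgeted corruptions to [18]. Monotonicity in a one-time bid is a different constraint from ours. It is compatible with $\tilde O(\sqrt{KT})$ regret for stochastic rewards [6] and, by recent work of Hu and Simchi-Levi [13], for adversarial rewards. Linear contexts are treated in [2], and agents who misreport contexts in [15]. Joseph et al. [14] prove an exponential cost in contextual bandits for a fairness constraint.

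Our first mechanism uses the Simpson–Kramer maximin voting rule [16, 20]. Our second draws on disagreement-based sampling [9], regressor elimination [3] and the monotone elimination rule of [6]. The set system in Theorem 5 is the one that Ruzsa and Szemerédi [19] built from Behrend's sets [8]. Theorem 6 uses a midpoint argument in the spirit of [4, 8].

## 2 Preliminaries

There is a set $\mathcal A$ of $K$ agents, a context space $\mathcal X$, and a known class $\mathcal H$ of $m$ experts $h:\mathcal X\to\mathcal A$. An *instance* fixes in advance a context $x^t$ and click-through-rates $\rho^t\in[0,1]^K$ for every round $t\le T$. The *click table* $c$ has independent entries $c^t(a)\sim\mathrm{Bernoulli}(\rho^t(a))$. In round $t$ the platform sees $x^t$, selects $a^t$, and observes only $c^t(a^t)$. Logarithms are natural.

**Objective.** We compare with the best expert, and also with the best agent in each round:

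$$\mathrm{Reg}=\max_{h\in\mathcal H}\sum_t\rho^t(h(x^t))-\mathbb E\sum_t\rho^t(a^t),\qquad \mathrm{Loss}=\sum_t\max_a\rho^t(a)-\mathbb E\sum_t\rho^t(a^t).$$

We always have $\mathrm{Reg}\le\mathrm{Loss}$. An expert $h$ is *optimal in round $t$* if $h(x^t)$ maximizes $\rho^t$. An instance is *clean* if one expert is optimal in all rounds, and then $\mathrm{Reg}=\mathrm{Loss}$. Our upper bounds hold for every context sequence. Our lower bounds use i.i.d. contexts and also average over them.

**Incentives.** The following definition with $\alpha=0$ is the property used in [10]. The slack $\alpha$ plays a role similar to $\alpha$-rationality in [21].

**Definition 1 ($\alpha$-monotone mechanism).** A mechanism is *$\alpha$-monotone* if the following holds for every context sequence, agent $a$ and round $t$. Whenever two click tables $c\le c'$ differ only in the entries of agent $a$,

$$\Pr\{a^t=a\mid c\}\le\Pr\{a^t=a\mid c'\}+\alpha,$$

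where the probability is over the mechanism's randomness. It is *monotone* if it is $0$-monotone.

Suppose an agent has nonnegative values, summing to at most one, for being selected in the various rounds. Then $\alpha$-monotonicity says exactly that, whatever these values are, she gains at most $\alpha$ by erasing any set of her own clicks.

## 3 Monotone contextual bandit mechanisms

Following the empirically best expert is not monotone. Take two contexts $x,y$. Let $h_1$ select agent 1 at $x$ and agent 2 at $y$, and let $h_2$ do the opposite. A click for agent 1 at $x$ promotes $h_1$, which costs her the context $y$.

One remedy is to run a separate context-free monotone algorithm for each of the $K^m$ possible vectors of advice. Its regret bound is exponential in $m$. On clean instances we can do much better.

### 3.1 $\epsilon$-Greedy with pairwise comparisons

For distinct agents $a,b$, the *cell* $(h,a;h',b)$ is the set of rounds in which $h$ recommends $a$ and $h'$ recommends $b$. Within a cell, a click for $a$ can only support the expert that recommends $a$. Algorithm 1 uses a cell only when the current round belongs to it.

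> **Algorithm 1: Maximin $\epsilon$-greedy mechanism**
>
> In each round $t$:
>
> 1. With probability $\epsilon$, **explore**: select $a^t$ uniformly at random.
> 2. Otherwise, **exploit**. If all experts agree at $x^t$, follow them. If not, compute
> $$\mathrm{score}^t(h)=\min_{h':\,h'(x^t)\ne h(x^t)}\hat\Gamma^t\big(h,h(x^t);h',h'(x^t)\big)$$
> and follow the expert with the highest score, breaking ties in a fixed order.
>
> Here $\hat c^s(a)=\frac K\epsilon\,\mathbb 1\{s\text{ explores and }a^s=a\}\,c^s(a)$, and
> $$\hat\Gamma^t(h,a;h',b)=\sum_{s<t}\mathbb 1\{h(x^s)=a,\ h'(x^s)=b\}\big(\hat c^s(a)-\hat c^s(b)\big).$$

**Lemma 1.** *Algorithm 1 is monotone, even after its random choices are fixed.*

**Theorem 2.** *Let $\Lambda=\log(2m^2K^2T^2)$ and $\epsilon=\min\{1,(m^2K^5\Lambda/T)^{1/3}\}$. On clean instances, Algorithm 1 has $\mathrm{Reg}=\tilde O(m^{2/3}K^{5/3}T^{2/3})$.*

The optimal expert never loses a comparison by more than the estimation error. Another expert can therefore be followed only while its own deficit against the optimal expert, in the current cell, is equally small.

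### 3.2 The optimal regret for two agents

Let $K=2$, and let $\mathcal F$ be a known class of at most $m$ functions $\mathcal X\to[-1,1]$. An instance is *realizable* if some $f^*\in\mathcal F$ satisfies $\rho^t(1)-\rho^t(2)=f^*(x^t)$ for all $t$. The experts are the rules "select agent 1 if and only if $f(x)>0$", so realizable instances are clean.

**Theorem 3.** *Algorithm 2 (Appendix A.2) is monotone, and on realizable instances it has $\mathrm{Reg}=O(\sqrt{mT\log(mT)})$.*

This mechanism explores only where two surviving models disagree. As long as a pair of models survives, all of its disagreements have been explored. The sample used to compare that pair is therefore one that no agent has been able to steer.

For the lower bounds, $\mathcal X$ is finite. Given $f:\mathcal X\to[-\frac14,\frac14]$, let $I_f$ be the instance with i.i.d. uniform contexts, $\rho^t(1)=\frac12+f(x^t)$ and $\rho^t(2)=\frac12$.

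**Definition 2 (Crossing).** A *$(\gamma,\delta,\Delta,\kappa)$-crossing* consists of finite families of such functions $(f_u)$ and $(g_v)$, a random triple $(u,v,z)$ with $z\in\mathcal X$, and an event $G$ of probability at least $\gamma$, with two properties.

1. On $G$, we have $f_u(z)\ge\Delta$, $g_v(z)\le-\Delta$, and $\frac1{|\mathcal X|}\sum_y(f_u(y)-g_v(y))_+^2\le\kappa$.
2. For every $y\in\mathcal X$, both $\Pr\{G,\,z=y\mid u\}$ and $\Pr\{G,\,z=y\mid v\}$ are at most $1/(\delta|\mathcal X|)$.

Under $g_v$, agent 1 performs at least as well as under $f_u$ almost everywhere. A monotone mechanism must then treat her about as well at $z$, so it errs at $z$ in one of the two instances. Property 2 ensures that these errors are spread over many contexts.

**Lemma 4.** *Given a crossing with $T\kappa\le1/48$, every $\frac14$-monotone mechanism has expected loss at least $\gamma\delta\Delta T/4$ on some $I_{f_u}$ or $I_{g_v}$ whose index occurs on $G$. This holds even if the mechanism observes both agents' clicks.*

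**Theorem 5.** *For all $m\ge4$ and $T\ge1$, there is a class $\mathcal F$ of at most $m$ functions such that every $\frac14$-monotone mechanism has expected regret at least*

$$e^{-O(\sqrt{\log m})}\min\{T,\sqrt{mT}\}$$

*on some $I_f$ with $f\in\mathcal F$.*

Theorems 3 and 5 determine the optimal regret up to a factor $m^{o(1)}\sqrt{\log T}$. A similar obstruction arises for linear models, where unconstrained algorithms have regret $\tilde O(d\sqrt T)$ [1].

**Theorem 6.** *Let $\mathcal X=\{-1,1\}^d$ with $d$ sufficiently large. For every $T$ and every $\frac14$-monotone mechanism, there is an affine $f$ such that the expected loss on $I_f$ is $\Omega\big(\frac1d\min\{T,e^{d/16}\sqrt T\}\big)$.*

## 4 Monotonicity Under Data Corruption

**Adversarial corruptions.** The *corruption level* $C$ of an instance is the minimum, over experts $h$, of the number of rounds in which $h$ is not optimal. An oblivious adversary who rewrites $C$ rounds of a clean instance produces an instance of level at most $C$. Every instance has some level $C\le T$, and the platform does not know it.

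### 4.1 Warm up: a polynomial cost per corruption suffices

A corrupted round is explored with probability only $\epsilon$, which cancels the factor $1/\epsilon$ in its weight. As in [21], the mechanism needs no modification.

**Theorem 7.** *For every $\epsilon\in(0,1]$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le\epsilon T+8mK^2\sqrt{KT\Lambda/\epsilon}+3mK^2(C+1).$$

*With $\epsilon$ as in Theorem 2, $\mathrm{Reg}=\tilde O(m^{2/3}K^{5/3}T^{2/3}+mK^2C)$.*

### 4.2 A polynomial cost per corruption is necessary

The corruption term in [21] has no polynomial factor in $m$, and Exp4 has no corruption term at all. Monotone mechanisms can match neither guarantee while keeping a polynomial rate.

**Lemma 8.** *Let $L\ge4$ and $d\ge10^4L^2$ be integers. There is a class of $m$ experts for two agents, with $d\le m\le2(eL/2)^{2d/L}$, that has the following property. For every $T\le e^{d/32}/48$ and every $\frac14$-monotone mechanism, some instance $I_f$ has*

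$$\mathbb E[\mathrm{Reg}]\ge\frac T{32m}\qquad\text{and}\qquad\mathbb E[C]\le6e^{-d/(2048L^2)}\,\frac Tm.$$

The construction adds a random bit to each of $d$ counters modulo $L$. An expert describes only which counters could be involved in a carry, so there are few experts. An instance depends on all the counter values, but it departs from its expert only on atypical contexts. These small departures shrink the overlap between two crossing instances to measure $e^{-\Omega(d)}$, where a mechanism will not see it.

**Theorem 9.** *Let $K=2$.*

*(a) For all constants $A,r>0$, there is $\theta>0$ such that no family of $\frac14$-monotone mechanisms guarantees*

$$\mathrm{Reg}=O\big(m^AT^{1-r}+m^\theta C\big)$$

*for all expert classes, horizons and instances. In particular, none guarantees $\mathrm{Reg}=O(m^AT^{1-r})$.*

*(b) There is an absolute constant $c_1>0$ such that, for infinitely many $m$, some class of $m$ experts forces every $\frac14$-monotone mechanism to have worst-case regret at least $T/(32m)$ whenever*

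$$T\le\exp\big(c_1(\log m/\log\log m)^2\big).$$

**Conclusion.** Any two of monotonicity, context and an $O(C)$ corruption cost are compatible with polynomial regret rates. Exp4 gives up the first, the algorithms used in [10] give up the second, and Algorithm 1 gives up the third. Theorem 9 shows that the three cannot be combined.

Some gaps remain. Our rate is nearly tight only for two agents in the realizable case. For arbitrary instances, the horizon needed for per-round regret of order $1/m$ lies between quasi-polynomial and exponential in $m$. Our lower bounds also concern monotonicity itself, and do not exclude contextual equilibrium guarantees obtained by other means.

## A Appendix

### A.1 Proofs

**Proof for Lemma 1.** Fix the explore rounds and the agents selected in them, and raise some clicks of agent $a$. This weakly raises each $\hat c^s(a)$ and changes no other $\hat c^s(b)$. Selections are unchanged in explore rounds and in rounds where all experts agree.

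Consider any other round $t$. If $h(x^t)=a$, every term in the minimum defining $\mathrm{score}^t(h)$ weakly increases. If $h(x^t)\ne a$, every term weakly decreases. So if the winning expert recommended $a$ before the change, it still ranks above every expert that does not recommend $a$. Agent $a$ is therefore still selected. ∎

**Proof for Theorems 2 and 7.** We may assume $K\Lambda/\epsilon\le T$, since otherwise the bound in Theorem 7 exceeds $T$.

We first bound the estimation error. Let $\Gamma^t$ be defined like $\hat\Gamma^t$, with $\rho^s$ in place of $\hat c^s$, so that $\Gamma^t=\mathbb E\hat\Gamma^t$. The summands of $\hat\Gamma^t$ are independent. Each has variance at most $2K/\epsilon$ and lies within $2K/\epsilon$ of its mean. By Lemma 10(b) and a union bound over at most $m^2K^2$ cells and $T$ rounds, with probability at least $1-1/T$ all estimates satisfy

$$|\hat\Gamma^t-\Gamma^t|\le2\sqrt{KT\Lambda/\epsilon}+\tfrac43K\Lambda/\epsilon\le W,\qquad W:=4\sqrt{KT\Lambda/\epsilon}.$$

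Assume that this event holds.

Next we bound the loss in exploit rounds. Let $h^*$ be optimal in all but $C$ rounds, which we call corrupted. In $\Gamma^t(h^*,b;h,a)$, uncorrupted rounds contribute nonnegative terms and corrupted rounds contribute at least $-1$ each. Hence $\mathrm{score}^t(h^*)\ge-C-W$ whenever scores are computed.

Suppose an uncorrupted exploit round $t$ follows an expert $h$ with $h(x^t)=a\ne b=h^*(x^t)$. Charge its loss $\rho^t(b)-\rho^t(a)$ to the triple $(h,a,b)$. We have

$$\hat\Gamma^t(h,a;h^*,b)\ge\mathrm{score}^t(h)\ge\mathrm{score}^t(h^*)\ge-C-W.$$

Thus $\Gamma^t(h^*,b;h,a)=-\Gamma^t(h,a;h^*,b)\le C+2W$. Dropping the corrupted rounds, the terms $\rho^s(b)-\rho^s(a)$ over earlier uncorrupted rounds of this cell sum to at most $2C+2W$. These terms are nonnegative and include all earlier charges to $(h,a,b)$. Taking $t$ to be the last round charged to the triple shows that its total charge is at most $2C+2W+1$.

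Finally, there are at most $mK^2$ triples. Explore rounds cost at most $\epsilon T$ in expectation, corrupted rounds at most $C$, and the failure event at most $1$. So

$$\mathrm{Reg}\le\mathrm{Loss}\le\epsilon T+C+1+mK^2(2C+2W+1),$$

which implies the first bound of Theorem 7. Substituting $\epsilon$ gives the second bound, which is trivial when $\epsilon=1$. Theorem 2 is the case $C=0$. ∎

**Proof for Lemma 4.** Write $q_f^t(y)=\Pr\{a^t=1\mid x^t=y\}$ in the instance $I_f$. Fix an outcome in $G$, and let $\phi=\min\{f_u,g_v\}$.

Couple $I_\phi$ and $I_{g_v}$ so that they share the contexts and the clicks of agent 2, and every click of agent 1 in $I_\phi$ also occurs in $I_{g_v}$. Averaging Definition 1 over this coupling gives $q_\phi^t(y)\le q_{g_v}^t(y)+\frac14$ for all $t$ and $y$.

For $p,p'\in[\frac14,\frac34]$, the Bernoulli divergence satisfies

$$\mathrm{KL}(p\|p')\le\frac{(p-p')^2}{p'(1-p')}\le\tfrac{16}3(p-p')^2.$$

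Since $f_u-\phi=(f_u-g_v)_+$, the laws of all contexts and clicks before round $t$ under $I_{f_u}$ and $I_\phi$ have divergence at most $\frac{16}3T\kappa\le\frac19$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/18}<\frac14$. The context $x^t$ is independent of the past, so $q_{f_u}^t(y)\le q_\phi^t(y)+\frac14$. Hence on $G$,

$$\big(1-q^t_{f_u}(z)\big)+q^t_{g_v}(z)\ge\tfrac12.\tag{1}$$

For each value of $u$, the two properties of a crossing give

$$\mathbb E[\mathrm{Loss}\text{ on }I_{f_u}]\ \ge\ \frac\Delta{|\mathcal X|}\sum_t\sum_{y:\,f_u(y)\ge\Delta}\big(1-q^t_{f_u}(y)\big)\ \ge\ \delta\Delta\sum_t\mathbb E\big[\mathbb 1_G\,(1-q^t_{f_u}(z))\mid u\big].$$

In the same way, the expected loss on $I_{g_v}$ is at least $\delta\Delta\sum_t\mathbb E[\mathbb 1_G\,q^t_{g_v}(z)\mid v]$. Both lower bounds vanish for indices that do not occur on $G$. Let $R$ be the largest expected loss among the indices that do. Averaging over $u$ and $v$, adding, and applying (1) gives $2R\ge\gamma\delta\Delta T/2$. ∎

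**Proof for Theorem 5.** Let $N=\lfloor m/4\rfloor$ and $\mathcal X=\mathbb Z_{2N}$, and take $S\subseteq\{1,\dots,N\}$ from Lemma 11. Set $\Delta=\min\{\frac14,\sqrt{N/(96T)}\}$. For $u,v\in\mathcal X$, define:

- $f_u$ equals $\Delta$ on $u+S$ and $-\Delta$ elsewhere;
- $g_v$ equals $-\Delta$ on $v-S$ and $\Delta$ elsewhere.

These functions form $\mathcal F$, and there are at most $4N\le m$ of them.

Draw $u\in\mathcal X$ and $s\in S$ independently and uniformly. Set $z=u+s$ and $v=u+2s$, and let $G$ be the sure event. Then $f_u(z)=\Delta$ and $g_v(z)=-\Delta$. The variable $s$ is independent of $u$, and it is also independent of $v$. So property 2 holds with $\delta=|S|/(2N)$.

If $f_u(y)>g_v(y)$, then $y=u+s'=v-s''$ for some $s',s''\in S$. This gives $s'+s''\equiv2s\pmod{2N}$. Since $|s'+s''-2s|<2N$, equality holds over the integers, so $s'=s''=s$ and $y=z$. Property 1 therefore holds with $\kappa=4\Delta^2/(2N)\le1/(48T)$.

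Lemma 4 gives an instance with expected loss at least

$$\delta\Delta T/4\ge e^{-O(\sqrt{\log m})}\min\{T,\sqrt{mT}\}.$$

The instance is realizable, so its loss equals its regret. ∎

**Proof for Theorem 6.** Let $z$ be uniform on $\{-1,1\}^d$. Independently, let each coordinate of $\xi$ be a sum of $d-1$ fresh uniform signs. Set $u=z+\xi$ and $v=z-\xi$. With $\lambda=\min\{1,(e^{d/8}/(48T))^{1/2}\}$, define

$$f_u(y)=\lambda\,\frac{\langle u,y\rangle-d/2}{8d^2},\qquad g_v(y)=\lambda\,\frac{d/2-\langle v,y\rangle}{8d^2}.$$

Both take values in $[-\frac14,\frac14]$, because $\|u\|_1,\|v\|_1\le d^2$.

The difference $f_u(y)-g_v(y)=\lambda(2\langle z,y\rangle-d)/(8d^2)$ is at most $\lambda$. It is positive only if $\langle z,y\rangle>d/2$, which holds for at most an $e^{-d/8}$ fraction of $y$ by Lemma 10(a). We may thus take $\kappa=\lambda^2e^{-d/8}\le1/(48T)$.

Each $z_j$ is one of $d$ exchangeable signs that sum to $u_j$. Hence

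$$\ell(u,y):=2^d\Pr\{z=y\mid u\}=\prod_j(1+u_jy_j/d).$$

The coordinates are independent and $\mathbb E[u_jz_j]=1$, so $\mathbb E\,\ell(u,z)=(1+1/d)^d\le e$. The pair $(v,z)$ has the same law as $(u,z)$.

Let $G$ be the event that $\ell(u,z)\le100$, $\ell(v,z)\le100$ and $|\langle\xi,z\rangle|\le d/4$. The inner product is distributed as a sum of $d(d-1)$ independent signs. By the central limit theorem, the last condition has probability tending to $\Pr\{|N(0,1)|\le\frac14\}>0.19$. By Markov's inequality, each of the other two fails with probability at most $e/100$. So $\Pr\{G\}\ge1/10$ for large $d$.

Property 2 holds with $\delta=1/100$. On $G$, both $\langle u,z\rangle$ and $\langle v,z\rangle$ are at least $3d/4$, so property 1 holds with $\Delta=\lambda/(32d)$. Lemma 4 gives expected loss $\Omega(\lambda T/d)$, as claimed. ∎

**Proof for Lemma 8.** Identify vectors $y\in\{0,1\}^d$ with subsets of $[d]$, and write $\sigma(y)=2y-\mathbf 1$. Let

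$$n=\frac d{2L},\qquad\eta=3e^{-d/(2048L^2)}.$$

The assumptions give $n\ge20000$ and $\eta\le1/16$.

*The experts.* Let $\mathcal S$ be the family of subsets of $[d]$ of size at most $4n$, and let $M=|\mathcal S|$. Then

$$d\le M\le(ed/4n)^{4n}=(eL/2)^{2d/L}.$$

Take $\mathcal X=\{0,1\}^d\times\mathcal S$. For $S\in\mathcal S$, let

$$E_S=\{(y,\,y\cap S):y\in\{0,1\}^d\},$$

which is a $1/M$ fraction of $\mathcal X$. For each $S$ there are two experts. One selects agent 1 exactly on $E_S$, and the other selects agent 2 exactly on $E_S$. Thus $m=2M$.

*The counters.* Draw $u\in\{0,\dots,L-1\}^d$ and $b\in\{0,1\}^d$ independently and uniformly, and let $v=(u+b)\bmod L$ coordinatewise. Then $v$ is also uniform and independent of $b$. Define

$$S_u=\{j:u_j=L-1\},\qquad S'_v=\{j:v_j=0\},$$

and let $w=\{j:u_j=L-1,\ b_j=1\}$ be the set of carries. Checking each coordinate gives

$$w=b\cap S_u=b\cap S'_v=S_u\cap S'_v,\qquad b=v-u+Lw.\tag{2}$$

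*The instances.* Call $u$ *regular* if $15n/8\le|S_u|\le4n$. Call $y\in\{0,1\}^d$ *typical for $u$* if

$$|y\cap S_u|\ge7n/8\qquad\text{and}\qquad|\langle u,\sigma(y)\rangle|\le d/32.$$

Define both notions for $v$ in the same way, using $v$ and $S'_v$.

If $u$ is regular and $y$ is uniform, then $|y\cap S_u|$ has mean at least $15n/16$. By Lemma 10(a), the fraction of $y$ that are not typical for $u$ is at most

$$\exp\Big(-\frac{2(n/16)^2}{4n}\Big)+2\exp\Big(-\frac{(d/32)^2}{2dL^2}\Big)=e^{-d/(1024L)}+2e^{-d/(2048L^2)}\le\eta.\tag{3}$$

The same bound holds for regular $v$.

For regular $u$, let $A_u\subseteq E_{S_u}$ consist of the points whose first component is typical for $u$. For regular $v$, define $B_v\subseteq E_{S'_v}$ in the same way. Now set:

- $f_u$ equal to $\frac14$ on $A_u$ and $-\frac14$ elsewhere;
- $g_v$ equal to $-\frac14$ on $B_v$ and $\frac14$ elsewhere.

Functions with irregular indices play no role, and we set them to zero.

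*The crossing.* Let $G$ be the event that $u$ and $v$ are regular, $b$ is typical for both, and $|w|\le9n/8$. The sizes $|S_u|$, $|S'_v|$ and $|w|$ are binomial with means $2n$, $2n$ and $n$. The vector $b$ is uniform given $u$, and it is uniform given $v$. Chebyshev's inequality and (3) therefore give

$$\Pr\{G\}\ge1-\frac{128+128+64}n-2\eta\ge\frac12.$$

Set $z=(b,w)$ on $G$, and define $z$ arbitrarily elsewhere. Given $u$, or given $v$, each value of $b$ has probability $2^{-d}=M/|\mathcal X|$. So property 2 holds with $\delta=1/M$. On $G$, equation (2) shows that $z\in A_u\cap B_v$, so we may take $\Delta=\frac14$.

It remains to bound the overlap. We have $f_u>g_v$ only on $A_u\cap B_v$. Assume $G$, and let $(y,\omega)$ lie in this intersection. Then $\omega=y\cap S_u=y\cap S'_v$, so $\omega\subseteq y\cap w$ by (2). Typicality gives $|\omega|\ge7n/8$, and hence

$$\langle w,\sigma(y)\rangle=2|y\cap w|-|w|\ge\frac{14n}8-\frac{9n}8=\frac{5n}8.$$

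Using (2) and the typicality of $y$ for both $u$ and $v$,

$$\langle b,\sigma(y)\rangle=\langle v,\sigma(y)\rangle-\langle u,\sigma(y)\rangle+L\langle w,\sigma(y)\rangle\ge-\frac d{16}+\frac{5d}{16}=\frac d4.$$

By Lemma 10(a), at most an $e^{-d/32}$ fraction of $y$ satisfy this inequality. So property 1 holds with $\kappa=e^{-d/32}$, and $T\kappa\le1/48$.

*The regret.* Lemma 4 gives an instance with a regular index and expected loss at least $T/(32M)$. Suppose it is $I_{f_u}$; the case of $I_{g_v}$ is symmetric. The expert that selects agent 1 exactly on $E_{S_u}$ is optimal except on $E_{S_u}\setminus A_u$. By (3), this set has measure at most $\eta/M$. Hence $\mathbb E[C]\le\eta T/M=2\eta T/m$. That expert has expected loss at most $\eta T/(4M)\le T/(64M)$, so

$$\mathbb E[\mathrm{Reg}]\ge\frac T{32M}-\frac T{64M}=\frac T{32m}.\qquad∎$$

**Proof for Theorem 9.** (a) Let $\tau=\frac2L\log(eL/2)$, so that $m\le2e^{\tau d}$ in Lemma 8. Since $\tau\to0$ as $L\to\infty$, we can fix $L\ge4$ with $(A+1)\tau<r/32$. Then fix $\theta>0$ with $\theta\tau<1/(2048L^2)$. Take $T=\lfloor e^{d/32}/48\rfloor$.

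If the guarantee held for every context sequence, it would hold in expectation on the instance from Lemma 8. Dividing by $T/m$ would give

$$\frac1{32}\le O\Big(m^{A+1}T^{-r}+m^\theta e^{-d/(2048L^2)}\Big).$$

Both terms tend to zero as $d\to\infty$, which is a contradiction.

(b) Take $d=10^4L^2$ and let $L\to\infty$. Then $m\ge d\to\infty$ and $\log m=O(L\log L)$, so $L=\Omega(\log m/\log\log m)$. Lemma 8 applies to every $T\le e^{d/32}/48=e^{\Omega(L^2)}$, which proves the claim. ∎

### A.2 Pairwise exploration for two agents

> **Algorithm 2: Pairwise exploration mechanism**
>
> Set $\beta=8\log(4mT)$ and $F_1=F_2=\mathcal F$. Draw independent uniform $J^t\in\{1,2\}$. In each round $t$:
>
> 1. Agent 1 is *backed* if some $f\in F_1$ has $f(x^t)>0$. Agent 2 is *backed* if some $g\in F_2$ has $g(x^t)\le0$.
> 2. If exactly one agent is backed, select her. Otherwise select $J^t$.
> 3. Simultaneously for all $(f,g)\in F_1\times F_2$: remove $f$ from $F_1$ if $U^t(f,g)>\beta$, and remove $g$ from $F_2$ if $V^t(f,g)>\beta$.
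>
> Here $Z^s=2c^s(1)$ if $J^s=1$, and $Z^s=-2c^s(2)$ otherwise. With $\chi^s_{f,g}=\mathbb 1\{f(x^s)>0\ge g(x^s)\}$,
> $$U^t(f,g)=\sum_{s\le t}\chi^s_{f,g}\,g(x^s)\Big(Z^s-\frac{g(x^s)}2\Big),\qquad V^t(f,g)=\sum_{s\le t}\chi^s_{f,g}\,f(x^s)\Big(Z^s-\frac{f(x^s)}2\Big).$$

**Proof for Theorem 3.** We first check that the mechanism uses only observed clicks. If $(f,g)\in F_1\times F_2$ at the start of round $t$, the same was true in every earlier round. In each round $s\le t$ with $\chi^s_{f,g}=1$, both agents were therefore backed. So $J^s$ was selected and $Z^s$ was observed.

Next we prove monotonicity. Fix the coins $J^s$, and regard $U^t$ and $V^t$ as functions of the whole click table. Raising the clicks of agent 1 weakly raises every $Z^s$. This weakly lowers every $U^t$ and weakly raises every $V^t$.

Mark the run with raised clicks by primes. We claim that $F_1'\supseteq F_1$ and $F_2'\subseteq F_2$ throughout. Suppose this holds at the start of round $t$.

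- If $f$ leaves $F_1'$ in this round, its witness $g$ lies in $F_2'\subseteq F_2$, and $U^t(f,g)\ge U'^t(f,g)>\beta$. So $f$ is not in $F_1$ after the round.
- If $g$ leaves $F_2$ in this round, its witness $f$ lies in $F_1\subseteq F_1'$, and $V'^t(f,g)\ge V^t(f,g)>\beta$. So $g$ is not in $F_2'$ after the round.

The claim follows by induction. In every round, agent 1 can only gain backing and agent 2 can only lose it. By step 2, if agent 1 was selected before the change, she still is. Raising the clicks of agent 2 weakly lowers every $Z^s$, and the same comparison with the runs exchanged proves monotonicity for her.

Finally we bound the regret. The variables $\zeta^s=Z^s-f^*(x^s)$ are independent, have mean zero, and each lies in an interval of length 4. Apply Lemma 10(c) to the four weight sequences

$$\chi^s_{f^*,f}\,f(x^s),\qquad\chi^s_{f,f^*}\,f(x^s),\qquad-\chi^s_{f,f^*}\,f^*(x^s),\qquad-\chi^s_{f^*,f}\,f^*(x^s)$$

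for each $f\in\mathcal F$. All the resulting inequalities hold with probability at least $1-4me^{-\beta/8}=1-1/T$. Assume that they do.

In any round where $\chi^s_{f^*,f}=1$ or $\chi^s_{f,f^*}=1$, we have $f(x^s)f^*(x^s)\le0$, so $f(x^s)Z^s\le f(x^s)\zeta^s$. The first two sequences then give $U^t(f^*,f)\le\beta$ and $V^t(f,f^*)\le\beta$ for all $t$ and $f$. Hence $f^*$ never leaves $F_1$ or $F_2$.

Let $Q^t(f)=\sum_{s\le t}\chi^s_{f,f^*}f^*(x^s)^2$. The third sequence gives

$$U^t(f,f^*)=\tfrac12Q^t(f)+\sum_{s\le t}\chi^s_{f,f^*}f^*(x^s)\zeta^s\ge\tfrac14Q^t(f)-\beta.$$

So if $f\in F_1$ at the start of round $t$, then $Q^{t-1}(f)\le8\beta$.

Suppose agent 1 is selected when $f^*(x^t)<0$. Agent 2 is backed by $f^*$, so agent 1 must be backed by some $f\in F_1$, and then $\chi^t_{f,f^*}=1$. Charge $f^*(x^t)^2$ to this $f$. By the bound on $Q^{t-1}(f)$, each $f$ is charged at most $8\beta+1$ in total. The fourth sequence, applied to $V^t(f^*,f)$, gives the same bound for rounds in which agent 2 is selected and $f^*(x^t)>0$.

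The squared per-round losses thus sum to at most $2m(8\beta+1)$. Applying the Cauchy–Schwarz inequality, and adding $1$ for the failure event,

$$\mathrm{Reg}\le\sqrt{2m(8\beta+1)T}+1.\qquad∎$$

### A.3 Auxiliary lemmas

**Lemma 10 (Standard concentration bounds).** *Let $Y_1,Y_2,\dots$ be independent random variables with mean zero.*

*(a) (Hoeffding) If $Y_i$ lies in an interval of length $r_i$, then for all $s>0$,*

$$\Pr\Big\{\sum_iY_i\ge s\Big\}\le\exp\Big(-2s^2\Big/\sum_ir_i^2\Big).$$

*(b) (Bernstein) If $|Y_i|\le R$ and $\sum_i\mathbb EY_i^2\le V$, then for all $\Lambda>0$,*

$$\Pr\Big\{\Big|\sum_iY_i\Big|>\sqrt{2V\Lambda}+\tfrac23R\Lambda\Big\}\le2e^{-\Lambda}.$$

*(c) If each $Y_i$ lies in an interval of length 4 and the weights $w_i$ are fixed reals, then with probability at least $1-e^{-\beta/8}$,*

$$\sum_{i\le t}w_iY_i\le\tfrac14\sum_{i\le t}w_i^2+\beta\qquad\text{for all }t.$$

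For (c), Hoeffding's lemma gives $\mathbb Ee^{w_iY_i/8}\le e^{w_i^2/32}$. Hence $\exp\big(\frac18\sum_{i\le t}(w_iY_i-w_i^2/4)\big)$ is a nonnegative supermartingale, and Ville's maximal inequality applies.

**Lemma 11 (Behrend [8]).** *There is an absolute constant $c_0$ such that, for every $N\ge1$, some $S\subseteq\{1,\dots,N\}$ with $|S|\ge Ne^{-c_0\sqrt{\log N}}$ has no solution to $s'+s''=2s$ in $S$ other than $s'=s''=s$.*
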